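\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{openquestion}{Open Question}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\fast}{\mathrm{fast}}
\newcommand{\acut}{\alpha_{\mathrm{cut}}}
\newcommand{\calX}{\mathcal X}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}

\title{The Approximation Threshold of Optimizable Solution-Samplers\\ for Every Constraint Satisfaction Problem}
\author{Claude}
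\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos built solution generators that policy gradient trains to global optimality, but that are hard to sample from. They asked what approximation guarantees remain possible when sampling must also be efficient. We determine the exact threshold for every constraint satisfaction problem (CSP). It is attained by a generator based on semidefinite programming and Gaussian rounding, trained by policy gradient. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, no samplable generator with a better ratio can be trained to near-global optimality by any polynomial-time algorithm.

This threshold differs from Raghavendra's threshold for approximation algorithms. For Max-Cut it is a constant between $0.762$ and $0.799$, well below the Goemans--Williamson ratio, and it is attained by a shallow stochastic network whose expected cut is exactly concave in its parameters. For Max-2-SAT and most other predicates with negated literals, it equals the value of a random assignment. The same threshold bounds every polynomial-time truthful-in-expectation mechanism with CSP valuations.
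\end{abstract}

\section{Introduction}

In neural combinatorial optimization one trains a parametric distribution over solutions, called a \emph{solution generator}, by policy gradient on the expected objective value \cite{Bello}. Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos \cite{CFKKT} showed that many NP-hard problems have a generator with polynomially many parameters whose regularized landscape leads gradient descent to a global optimum. Their generators are mixtures of Gibbs distributions, so the hardness of the problem reappears as hardness of sampling. They left open whether non-trivial approximation guarantees are possible when the generator must also be efficiently samplable.

We determine which guarantees are possible for every CSP. One might expect the answer to be the best polynomial-time approximation ratio, which Raghavendra \cite{Rag} characterized. It is a different constant. For some problems a globally optimizable landscape costs part of the advantage that algorithms have over random guessing, and for others it costs all of it.

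\subsection{Our Framework}

Fix a finite alphabet $\Sigma$ of size $q$, an arity $k\ge2$, and a finite set $\Gamma$ of payoffs $P:\Sigma^k\to[0,1]$. A \emph{constraint} on $n\ge k$ variables is a tuple $c=(P;i_1,\dots,i_k)$ with distinct indices. We write $x_c=(x_{i_1},\dots,x_{i_k})$. An \emph{instance} is a rational probability vector $w$ over constraints, and
\[
\val_w(x)=\sum_c w_c\,P(x_c),\qquad \opt(w)=\max_{x\in\Sigma^n}\val_w(x).
\]
A \emph{solution generator} gives, for each $n$, a family $\{p_\theta:\theta\in\Theta_n\}$ of distributions on $\Sigma^n$. Its landscape on $w$ is
\[
F_w(\theta)=\E_{x\sim p_\theta}[\val_w(x)].
\]
The family does not depend on $w$; the weights affect it only through training. This is the model of \cite{CFKKT} with a single instance whose weights are hidden in the cost oracle. Hiding them is necessary, since a generator that sees $w$ could run an approximation algorithm and have no parameters at all.

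\begin{definition}[Good Generator]\label{def:good}
A generator is \emph{$(\alpha,\eps)$-good} if it has the following properties.
\begin{enumerate}
\item \textbf{Complete:} $\sup_\theta F_w(\theta)\ge\alpha\,\opt(w)-\eps$ for every $w$.
\item \textbf{Compressed and samplable:} $\theta$ has $\mathrm{poly}(n)$ coordinates, and $p_\theta$ can be sampled in polynomial time up to total variation distance $\eps$.
\item \textbf{Optimizable:} a randomized polynomial-time algorithm, given $w$, returns $\hat\theta$ with $\E F_w(\hat\theta)\ge\sup_\theta F_w(\theta)-\eps$.
\end{enumerate}
\end{definition}

\begin{remark}[Global Optimization]
Item 3 asks for a near-global optimum of the landscape. This is what concavity, or the quasar-convexity used in \cite{CFKKT}, provides. For $\alpha<1$ one could instead ask only that training reach the value $\alpha\,\opt(w)-\eps$. Our constructions also meet that weaker requirement, but our lower bounds concern Item 3. They allow the training algorithm to read $w$, while our constructions need only the oracle $x\mapsto\val_w(x)$.
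\end{remark}

\begin{question}\label{q}
For which ratios $\alpha$ is there an $(\alpha,\eps)$-good generator for every $\eps>0$?
\end{question}

\subsection{Our Results}

\paragraph{Our Contributions.}
\begin{itemize}
\item We answer Question~\ref{q} for every $\Gamma$. The threshold is a constant $\alpha^\star(\Gamma)$ defined by finite-dimensional inequalities that mention neither instances nor algorithms (Theorem~\ref{thm:main}).
\item For Max-Cut, we show that the threshold is the best ratio of a \emph{concave} rounding curve, and we attain it with a concave landscape (Theorem~\ref{thm:cut}).
\item We compute the threshold exactly for a large class of predicates with negated literals (Theorem~\ref{thm:lit}).
\item We show that the threshold also governs truthful mechanisms (Theorem~\ref{thm:mech}).
\end{itemize}

\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Polynomial-time algorithms & Threshold for good generators\\
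\hline
Max-Cut & $0.878$ \cite{GW} & $\acut\in(0.762,\,0.799)$\\
Max-2-SAT (two literals per clause) & $0.940$ \cite{LLZ} & $3/4$\\
Max-$k$-AND & $\Omega(k/2^k)$ \cite{CMM} & $2^{-k}$\\
\hline
\end{tabular}
\end{center}

Only the lower bounds use the following assumption.

\begin{assumption}\label{ass}
The Unique Games Conjecture \cite{Khot} holds, and $\mathrm{NP}\ne\mathrm{RP}$.
\end{assumption}

A proof of the conjecture has been announced \cite{UGT}. Given that proof, the assumption reduces to $\mathrm{NP}\ne\mathrm{RP}$.

\begin{theorem}\label{thm:main}
For every $\Gamma$, the constant $\alpha^\star=\alpha^\star(\Gamma)$ of Definition~\ref{def:ladder} has the following properties.
\begin{enumerate}
\item For every $\eps>0$ there is an $(\alpha^\star,\eps)$-good generator. It is trained by projected policy gradient with $\mathrm{poly}(n)$ oracle queries, followed by one change of a mixing weight. Moreover, after adding a regularizer with values in $[0,\eps]$ that does not depend on $w$, every local maximum $\theta$ satisfies $F_w(\theta)\ge\sup F_w-\eps$.
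\item Under Assumption~\ref{ass}, for every $\alpha\in(\alpha^\star,1]$ there is $\eps>0$ such that no $(\alpha,\eps)$-good generator exists.
\end{enumerate}
\end{theorem}

Part 1 is proved in Section~\ref{sec:gen} and Part 2 in Appendix~\ref{app:hard}. Constants in running times may depend arbitrarily on $\Gamma$ and $\eps$. Part 2 restricts neither the architecture, nor the regularizer, nor the training method.

\subsection{Related Work}

\paragraph{Neural Combinatorial Optimization.}
The framework and the idea of mixing a fast component with a nearly uniform slow one come from \cite{CFKKT}. Yau et al.\ \cite{Yau} show that graph neural networks can represent a solver for Raghavendra's semidefinite program (SDP). Maliakal et al.\ \cite{Mal} use reinforcement learning to choose the rounding hyperplane for a given SDP solution. These works do not address which ratios are compatible with global optimization of the sampler.

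\paragraph{Approximability of CSPs.}
We use the reduction template of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}, the invariance principle \cite{MOO,Mos}, and Raghavendra's conversion of low-influence functions into rounding schemes \cite{Rag}. One rung of the ladders defined below is essentially an approximate polymorphism in the sense of Brown-Cohen and Raghavendra \cite{BR}. What is new here is that a good generator forces arbitrarily many rungs, and that many rungs suffice to build one. Our explicit Max-Cut scheme transforms the Gram matrix before rounding, as Krivine \cite{Kri} did. The one-dimensional calculation behind the bound $0.799$ is the one in the Davie--Reeds bound on Grothendieck's constant \cite{Reeds}.

\paragraph{Mechanism Design.}
Optimizing over a fixed family of distributions is known as a maximal-in-distributional-range algorithm \cite{DD}. Dughmi, Roughgarden and Yan \cite{DRY} introduced rounding schemes with a concave expected value for this purpose. Papadimitriou, Schapira and Singer \cite{PSS}, Dughmi and Vondr\'ak \cite{DuV}, and Dobzinski and Vondr\'ak \cite{DoV} separated truthful mechanisms from algorithms for submodular valuations. The last two works apply a hardness gap repeatedly inside the range of a mechanism, and are the closest precedent for our lower bound. The scaling argument in Theorem~\ref{thm:mech} follows \cite{DuV}. These works give polynomial inapproximability for particular classes of valuations, whereas we obtain an exact threshold for each CSP.

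\section{Combinatorial Applications}

The proofs for this section are in Appendix~\ref{app:apps}.

\paragraph{Max-Cut.}
Here $\Sigma=\{\pm1\}$, $k=2$, and the only payoff is $\mathbf 1\{x_1\ne x_2\}$. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. Call $\varphi:[-1,1]\to[0,1]$ a \emph{rounding curve} if, for every correlation matrix $C$ of every size, some random cut separates each pair $i\ne j$ with probability exactly $\varphi(C_{ij})$. Hyperplane rounding gives the curve $\arccos(\rho)/\pi$, which is not concave. Define
\[
\acut=\sup\{\varphi(-1):\varphi\text{ is a concave rounding curve}\}.
\]

\begin{theorem}[Max-Cut]\label{thm:cut}
We have $0.762<\acut<0.799$, and the following hold.
\begin{enumerate}
\item For every $\eps>0$ there is an $(\acut,\eps)$-good generator whose parameter is a correlation matrix and whose landscape $F_w$ is smooth and concave for every $w$. For every $\xi>0$ and every initial point, unregularized projected policy gradient reaches expected error $\xi$ in $O_\eps(n^4/\xi^2)$ steps, with one cut query per step.
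\item Under Assumption~\ref{ass}, for every $\alpha\in(\acut,1]$ there is $\eps>0$ such that no $(\alpha,\eps)$-good generator exists.
\end{enumerate}
\end{theorem}

The ratio $0.762$ comes from a simple sampler. Apply
\begin{equation}\label{eq:kappa}
\kappa(\rho)=\frac{13\rho+\rho^2+\rho^4}{15}
\end{equation}
to each entry of $C$, draw a centered Gaussian vector with the resulting covariance, and output its signs.

\paragraph{Predicates with Literals.}
For $P:\{\pm1\}^k\to\{0,1\}$ and $b\in\{\pm1\}^k$, put $P_b(x)=P(b_1x_1,\dots,b_kx_k)$. Let $\Gamma_P$ be the set of all $P_b$, and let $\E P$ be the fraction of inputs that $P$ accepts.

\begin{theorem}[Literals]\label{thm:lit}
If $P(x)+P(-x)$ is not constant, then $\alpha^\star(\Gamma_P)=\E P$.
\end{theorem}

The hypothesis covers every non-constant predicate with $\E P\ne1/2$, and also linear equations in two variables modulo $2$. For these problems, under Assumption~\ref{ass}, the uniform distribution already has the best possible ratio. Thus, with optimizability as in Definition~\ref{def:good}, the question of \cite{CFKKT} has a positive answer for Max-Cut and a negative one for general Boolean Max-$k$-CSP.

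\paragraph{Truthful Mechanisms.}
Suppose that agents must share one assignment $x\in\Sigma^n$, and that each agent's private valuation is a nonnegative combination of constraints. A randomized mechanism with payments is \emph{truthful in expectation} if honest reporting always maximizes an agent's expected value minus payment.

\begin{theorem}[Mechanisms]\label{thm:mech}
Under Assumption~\ref{ass}, no polynomial-time truthful-in-expectation mechanism approximates the optimal welfare with a ratio above $\alpha^\star(\Gamma)$, even for one agent. For cut valuations, none has a ratio above $\acut$.

Conversely, for every $\eps>0$ there is a polynomial-time mechanism with expected welfare at least $\alpha^\star(\Gamma)\,\mathrm{OPT}-\eps W$, in which no agent gains more than $\eps W$ by deviating from a truthful profile. Here $W$ is the total weight of that profile.
\end{theorem}

\section{Optimization Landscape}\label{sec:land}

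\paragraph{Obstacle I: Good Roundings Have Hard Optima.}
Hyperplane rounding is a samplable generator with parameter $C$. However, it returns the cut $x$ when $C=xx^\top$, so maximizing its landscape is Max-Cut itself. As noted in \cite{DRY}, an optimizable scheme has to damage integral solutions on purpose.

\paragraph{Solution I: Round a Proxy Objective.}
We replace the payoffs by proxy payoffs over a larger label set, and round the SDP of the proxy without loss. A \emph{table} on a finite set $L$ is a family $A=(A_P)_{P\in\Gamma}$ of functions $A_P:L^k\to[0,1]$. Let $\Delta(\Sigma)$ be the probability simplex, and extend each $P$ multilinearly to $\Delta(\Sigma)^k$. A \emph{decoder} on $L$ is a finitely supported random map $g:L\to\Delta(\Sigma)$. Its table is
\[
A_P(a_1,\dots,a_k)=\E_g P(g(a_1),\dots,g(a_k)).
\]

Lossless rounding has a local certificate. Fix a finite set $\Omega$ and an integer $R$. A \emph{type} is a map $\tau\in L^\Omega$. A \emph{test} is a tuple $\zeta=(P,\tau_1,\dots,\tau_k,\nu)$, where $\nu$ is a distribution on $\Omega^k$ with uniform marginals. Given a test, draw two kinds of inputs.
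\begin{itemize}
\item The strings $z_1,\dots,z_k\in\Omega^R$ have independent columns $(z_{1r},\dots,z_{kr})\sim\nu$.
\item The vectors $G_1,\dots,G_k\in(\R^\Omega)^R$ have independent Gaussian columns, each with the mean and covariance of the indicator vectors $(e_{\omega_1},\dots,e_{\omega_k})$ for $\omega\sim\nu$.
\end{itemize}
A \emph{readout} is a finitely supported random map $\hat g:L^\Omega\times(\R^\Omega)^R\to\Delta(\Sigma)$ in which each $\hat g(\tau,\cdot)$ is a polynomial followed by Euclidean projection onto $\Delta(\Sigma)$. For a table $A$ on $L$, a decoder $g$ on $L^\Omega\times\Omega^R$, and a readout $\hat g$, put
\begin{align*}
A[\zeta]&=\E_{\omega\sim\nu}A_P(\tau_1(\omega_1),\dots,\tau_k(\omega_k)),\\
g[\zeta]&=\E P(g(\tau_1,z_1),\dots,g(\tau_k,z_k)),\\
\hat g[\zeta]&=\E P(\hat g(\tau_1,G_1),\dots,\hat g(\tau_k,G_k)).
\end{align*}

\begin{definition}[Successor]
The table $A'$ of a decoder $g$ on $L'=L^\Omega\times\Omega^R$ is an \emph{$\eta$-successor} of $A$ if $|\Omega|\ge|L|/\eta$ and there is a readout $\hat g$ such that every test satisfies
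\[
g[\zeta]\ge A[\zeta]-\eta\qquad\text{and}\qquad|\hat g[\zeta]-g[\zeta]|\le\eta .
\]
\end{definition}

\paragraph{Obstacle II: Rounding Can Beat the Proxy.}
A successor lets us round any SDP solution for $A$ to a distribution of almost the same value or better. But a poor SDP solution may round to something far better than the SDP optimum. Then solving the SDP does not optimize the landscape.

\paragraph{Solution II: Ladders.}
Up to $\eta$, every value obtained by rounding is at most the SDP optimum for $A'$. If $A'$ has a successor in turn, and so on, we get an almost increasing sequence of SDP optima in $[0,1]$. The possible overshoot at each level is bounded by the next increment, and the average increment is small.

\begin{definition}[Ladders and the Threshold]\label{def:ladder}
A \emph{ladder} of ratio $\alpha$ and height $J\ge1$ is a sequence of tables $A_0,\dots,A_{J+1}$ on sets $L_0,\dots,L_{J+1}$, where $L_0=\Sigma$, $A_0=(\alpha P)_{P\in\Gamma}$, and each $A_{j+1}$ is a $J^{-2}$-successor of $A_j$. We let $\alpha^\star(\Gamma)$ be the supremum of the $\alpha\in[0,1]$ that admit ladders of every height.
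\end{definition}

Constant decoders show that $\alpha=0$ admits ladders of every height.

\paragraph{Why Ladders Are Necessary.}
Suppose that the optimum of a good generator is always at least the value of the best labeling under a table $A$. Give the generator a Unique Games reduction for $A$. On satisfiable inputs its optimum is large. This optimum can be estimated efficiently, so it must also be large on some unsatisfiable input. There the optimal distribution has low influences, and it yields a successor $A'$. Since $A'$ was read off a distribution in the generator's own range, the optimum also dominates the labelings under $A'$. The argument can therefore be repeated.

\section{A Complete, Compressed, Optimizable and Samplable Generator}\label{sec:gen}

We prove Part 1 of Theorem~\ref{thm:main}.

\paragraph{Rounding One Rung.}
A \emph{pseudo-distribution} $X\in\calX_n(L)$ is a family of distributions $X_S$ on $L^S$, for $S\subseteq[n]$ with $|S|\le k$, satisfying two conditions. The distributions agree on common marginals, and the moment matrix $(\Pr_X[a_i=a,\,a_j=b])_{(i,a),(j,b)}$ is positive semidefinite. The set $\calX_n(L)$ is compact and convex, and has an SDP description of polynomial size. For a constraint $c$ with payoff $P$, write $A(X,c)=\E_XA_P(a_c)$. The standard facts that we use about $\calX_n(L)$ are in Appendix~\ref{app:prelim}.

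\begin{lemma}[Lifting and Rounding]\label{lem:round}
Let $A'$ be an $\eta$-successor of $A$. To each $X\in\calX_n(L)$ one can associate $X^\uparrow\in\calX_n(L')$ and an efficiently samplable distribution $\Round(X)$ on $\Sigma^n$ such that, for every constraint $c$,
\[
A'(X^\uparrow,c)\ge A(X,c)-(k+1)\eta,\qquad
\Big|\E_{x\sim\Round(X)}P(x_c)-A'(X^\uparrow,c)\Big|\le\eta .
\]
The law of $(x_i)_{i\in S}$ under $\Round(X)$ depends only on the one- and two-variable marginals of $X$ inside $S$.
\end{lemma}

\begin{proof}
Round the marginal $X_i$ to multiples of $1/|\Omega|$ by a fixed rule. The result is the law of $\tau_i(\omega)$ for some type $\tau_i$ and uniform $\omega$, and it is within $|L|/|\Omega|\le\eta$ of $X_i$ in total variation. A maximal coupling gives a channel from $L$ to $\Omega$ that depends only on $X_i$. On input $a\sim X_i$, its output $\omega$ is uniform and $\Pr[\tau_i(\omega)\ne a]\le\eta$. Applying these channels gives $\tilde X\in\calX_n(\Omega)$.

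Let $X^\uparrow$ be the product of $R$ copies of $\tilde X$, with the type $\tau_i$ attached to variable $i$. To sample $\Round(X)$, draw $R$ independent Gaussian vectors with the first two moments of $\tilde X$, so that variable $i$ receives $G_i\in(\R^\Omega)^R$. Draw $\hat g$, and then draw each $x_i$ independently from $\hat g(\tau_i,G_i)$.

The constraint $c$ defines the test $\zeta=(P,\tau_{i_1},\dots,\tau_{i_k},\tilde X_c)$. A union bound gives $A[\zeta]\ge A(X,c)-k\eta$. Also $A'(X^\uparrow,c)=g[\zeta]$ and $\E P(x_c)=\hat g[\zeta]$. The claims follow.
\end{proof}

Choose $J$ so that $\xi=(k+2)/J$ satisfies $5\xi<\min(\eps,1)$. Take a ladder of height $J$ and ratio $\alpha\ge\alpha^\star-\xi$, and put $\eta=J^{-2}$. Let $g_j$ be the decoder with table $A_j$.

\paragraph{The Fast Component.}
For $\bX=(X^1,\dots,X^J)\in\calX:=\prod_{j=1}^J\calX_n(L_j)$, choose $j\in[J]$ uniformly and sample $\Round(X^j)$. Call the expected value $\fast(\bX)$. Define
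\[
s_j=\max_{X\in\calX_n(L_j)}\sum_cw_cA_j(X,c),\qquad
\ell(\bX)=\frac1J\sum_{j=1}^J\sum_cw_cA_j(X^j,c),\qquad
s=\max\ell=\frac1J\sum_{j=1}^Js_j .
\]
We have $s_0\ge\alpha\,\opt(w)$. Lemma~\ref{lem:round} gives $s_{j+1}\ge s_j-(k+1)\eta$ and $\fast(\bX)\ge\ell(\bX)-(k+2)\eta$. It also gives
\[
\fast(\bX)\le\frac1J\sum_{j=1}^Js_{j+1}+\eta=s+\frac{s_{J+1}-s_1}J+\eta .
\]
Therefore, for every $w$ and $\bX$,
\begin{equation}\label{eq:sandwich}
\ell(\bX)-\xi\le\fast(\bX)\le s+\xi,\qquad s\ge\alpha\,\opt(w)-\xi .
\end{equation}

\paragraph{The Slow Component.}
We next build a sampler whose landscape is an increasing affine function of $\ell$. For $|S|\le k$, define a distribution $\mu_S$ on $\Sigma^S$ as follows. Choose $j\in[J]$ uniformly, draw $a\sim X^j_S$, draw $g_j$, and draw the $x_i\sim g_j(a_i)$ independently. The $\mu_S$ agree on common marginals and are linear in $\bX$, and $\ell(\bX)=\sum_cw_c\E_{\mu}P(x_c)$. Put
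\[
u_\bX(x)=\sum_{1\le|S|\le k}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}q^{|U|}\mu_U(x_U).
\]
Each inner sum averages to zero over any one coordinate in $S$. By M\"obius inversion, the conditional mean of $1+u_\bX$ given $x_S$, under the uniform distribution, is $q^{|S|}\mu_S(x_S)$ for $|S|\le k$. Hence, for uniform $x$,
\[
\E u_\bX(x)=0,\qquad\E\big[(1+u_\bX(x))\,\val_w(x)\big]=\ell(\bX).
\]
Also $|u_\bX|\le B:=(2qn)^k$. The slow component has density $1+u_\bX/(2B)$ with respect to the uniform distribution. This density lies in $[1/2,3/2]$, so rejection sampling is efficient and the gradient of its logarithm is polynomially bounded. The expected value is $\ell(\bX)/(2B)$ plus a term independent of $\bX$.

\paragraph{Completeness and Compression.}
The parameter is $\theta=(\bX,\bY,t)\in\calX\times\calX\times[0,1]$, which has $O(n^k)$ coordinates. The generator runs the fast component at $\bX$ with probability $(1-\xi)t$, and at $\bY$ with probability $(1-\xi)(1-t)$. It runs the slow component at each of $\bX$ and $\bY$ with probability $\xi/2$. By \eqref{eq:sandwich},
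\[
\alpha^\star\opt(w)-4\xi\le s-2\xi\le\sup F_w\le s+2\xi .
\]

\paragraph{Efficiently Optimizable.}
Hold $t=1$. Then $F_w$ depends on $\bY$ only through the linear term $\xi\,\ell(\bY)/(4B)$. Its policy-gradient estimator is $\val_w(x)\nabla_\bY\log(1+u_\bY(x)/(2B))$ when the slow component at $\bY$ is used, and zero otherwise. This estimator is unbiased and polynomially bounded. So $\mathrm{poly}(n)$ projected steps give $\E\ell(\bY)\ge s-\xi$. Now set $t=0$. By \eqref{eq:sandwich},
\[
\E F_w\ge(1-\xi)(s-2\xi)\ge\sup F_w-5\xi .
\]

\paragraph{Local Maxima.}
Consider a local maximum of $F_w+\xi(t-\frac12)^2$. This function is strictly convex in $t$, so $t\in\{0,1\}$. By symmetry assume $t=1$. The function is then affine in $\bY$, so $\ell(\bY)=s$. Its derivative in $t$ is nonnegative, that is, $(1-\xi)(\fast(\bX)-\fast(\bY))+\xi\ge0$. Hence
\[
F_w\ge(1-\xi)\fast(\bX)\ge(1-\xi)(s-\xi)-\xi\ge\sup F_w-5\xi .
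\]
This proves Part 1 of Theorem~\ref{thm:main}.\qed

\section{Conclusion}

Every CSP has a sharp approximation threshold for generators that are both samplable and globally optimizable. One rung of lossless SDP rounding gives an approximation algorithm, while global optimization requires ladders of unbounded height. The difference is already substantial for Max-Cut.

We do not have a closed form for $\acut$. For general $\Gamma$, our generator has no significantly suboptimal local maxima after regularization, but we have not shown that its landscape can be made concave.

\begin{openquestion}
What is the value of $\acut$? For which $\Gamma$ is $\alpha^\star(\Gamma)$ approached by generators with concave landscapes?
\end{openquestion}

\appendix

\section{Preliminaries and Notation}\label{app:prelim}

\paragraph{Numerical Conventions.}
Real constants that do not depend on $n$ are replaced by nearby rationals. Gaussian sampling and projection onto the parameter sets are performed to inverse-polynomial accuracy. We suppress the resulting arbitrarily small errors.

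We use the standard guarantee for projected stochastic gradient ascent \cite{NJLS}. For a concave function on a convex set of diameter $D$, with unbiased gradient estimates of second moment at most $V$, the average of $T$ iterates has expected error $O(D\sqrt{V/T})$.

\paragraph{Pseudo-Distributions.}
Let $X\in\calX_n(L)$, and write its moment matrix $M$ as the Gram matrix of vectors $y_{i,a}$. The sum $y_0=\sum_ay_{i,a}$ is a unit vector that does not depend on $i$, and $\langle y_0,y_{i,a}\rangle=X_i(a)$. Projecting orthogonally to $y_0$ shows that the covariance matrix of the indicators $(e_{a_i})_{i\le n}$ is positive semidefinite. So a Gaussian vector with the first two moments of $X$ exists.

Applying independent channels to the variables gives another pseudo-distribution. Indeed, the new moment matrix is $KMK^\top$, where $K$ is block diagonal, plus a block-diagonal matrix of averaged conditional covariances. The product of two pseudo-distributions, on the product of their label sets, is also one. Its moment matrix is a principal submatrix of a Kronecker product.

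\paragraph{Influences and Invariance.}
Fix an orthonormal basis $1,\chi_1,\dots,\chi_{|\Omega|-1}$ for functions on $\Omega$ under the uniform measure. Expand $f:\Omega^R\to\Delta(\Sigma)$ in the product basis. Let $\Inf^d_r(f)$ be the total squared norm of the coefficients of the terms that have degree at most $d$ and involve coordinate $r$. It is convex in $f$ and at most $1$, and $\sum_r\Inf_r^d(f)\le d$.

The operator $\mathrm T$ resamples each coordinate independently with probability $\gamma$. It multiplies terms of degree $i$ by $(1-\gamma)^i$. We need the following form of the invariance principle \cite{MOO,Mos}. We include the argument because uniformity in $\nu$ matters.

\begin{lemma}[Invariance]\label{lem:inv}
For every $\Omega$ and $\gamma\in(0,1)$ there are $d\ge1$ and $\iota\in(0,1]$ such that the following holds for all $R$. Each $f:\Omega^R\to\Delta(\Sigma)$ has an associated map $\hat f:(\R^\Omega)^R\to\Delta(\Sigma)$, a polynomial followed by projection. If $\Inf^d_r(f_s)\le\iota$ for all $r$ and all $s\le k$, then for every $P$ and every $\nu$ with uniform marginals,
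\[
\big|\E P(\mathrm Tf_1(z_1),\dots,\mathrm Tf_k(z_k))-\E P(\hat f_1(G_1),\dots,\hat f_k(G_k))\big|\le\gamma .
\]
\end{lemma}

\begin{proof}
Extend each $\chi_i$ linearly to $\R^\Omega$. Let $Q_f$ be the part of $\mathrm Tf$ of degree at most $d$, and put $\hat f=\Pi\circ Q_f$, where $\Pi$ is the projection onto $\Delta(\Sigma)$. The function $\Psi(y_1,\dots,y_k)=P(\Pi y_1,\dots,\Pi y_k)$ has Lipschitz constant $O_{k,q}(1)$, and $\|\mathrm Tf-Q_f\|_2\le(1-\gamma)^d$. So, for large $d$, replacing each $\mathrm Tf_s$ by $Q_{f_s}$ inside $\Psi$ costs at most $\gamma/4$. Mollify $\Psi$, with uniform error $\gamma/4$, to a function with third derivatives $O_{k,q,\gamma}(1)$.

Now replace the $R$ discrete columns by Gaussian columns one at a time. At step $r$ write $Q_{f_s}=U_s+V_s$, where $U_s$ does not involve column $r$ and $V_s$ is linear in it. The two versions of the column have the same first two moments. By Taylor's theorem the step costs $O(\sum_s\E|V_s|^3)$, summed over the two versions.

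Each $V_s$ is a multilinear polynomial of degree at most $d$ in independent orthonormal ensembles, each of which is Gaussian or defined on the uniform space $\Omega$. For such polynomials, hypercontractivity gives $\|V_s\|_3\le O_{d,|\Omega|,q}(1)\|V_s\|_2$ \cite[Section 3]{MOO}. Also $\|V_s\|_2^2\le\Inf^d_r(f_s)$. The total cost is therefore $O(kd\sqrt\iota)$, with a constant independent of $R$ and $\nu$. It is at most $\gamma/4$ for small $\iota$.
\end{proof}

\paragraph{Unique Games.}
A unique game is a bipartite graph on $U\cup V$ with a bijection $\pi_{uv}$ of $[R]$ on each edge. A labeling $r$ satisfies the edge if $r(u)=\pi_{uv}(r(v))$. The conjecture states that for every $\delta>0$ there are $R$ and a polynomial-time reduction from 3-SAT to unique games with the following property. For a satisfiable formula, some labeling satisfies at least a $1-\delta$ fraction of the edges. For an unsatisfiable formula, none satisfies more than a $\delta$ fraction. We write $(z\circ\pi)_r=z_{\pi(r)}$.

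\section{The Lower Bound}\label{app:hard}

We prove Part 2 of Theorem~\ref{thm:main}. Fix $\alpha\in(\alpha^\star,1]$ and a height $J$ at which no ladder of ratio $\alpha$ exists. Put
\[
\eta=J^{-2},\qquad\gamma=\eta/(2k+13).
\]
Assuming the Unique Games Conjecture and an $(\alpha,\gamma)$-good generator, we show that $\mathrm{NP}=\mathrm{RP}$.

\subsection{Parameters and Symmetrization}

Start from $L_0=\Sigma$. For $j=0,\dots,J$, choose the following in order:
\begin{itemize}
\item a set $\Omega_j$ of size $|L_j|/\eta$, and $d_j,\iota_j$ from Lemma~\ref{lem:inv};
\item a Unique Games reduction with $\delta_j=\gamma\iota_j^2/(4d_j|L_j^{\Omega_j}|)$, whose label set we call $[R_j]$;
\item the set $L_{j+1}=L_j^{\Omega_j}\times\Omega_j^{R_j}$;
\item a finite set $\mathcal N_j$ of tests with rational $\nu$, such that every test arises from one of them by moving $\nu$ at most $\gamma/R_j$ in total variation;
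\item a finite set $\Lambda_j$ of rational distributions on $\mathcal N_j$ that is $\gamma$-dense in $\ell_1$.
\end{itemize}
These are all constants. Now fix an input size $m$. Below, all formulas have size at most $m$. Let $M=\mathrm{poly}(m)$ bound $|V|\,|L_{j+1}|$ over all levels and formulas. Put
\[
n_j=M^{J+1-j}\lceil k^2/\gamma\rceil\quad(0\le j\le J+1),\qquad N=n_0 .
\]
We use the generator only on $N$ variables. For an instance $w$ on $[N]$, define
\[
H(w)=\E_\sigma\ \sup_\theta F_{\sigma w}(\theta),
\]
where $\sigma$ is a uniform permutation of the variables. Then $H$ is invariant under permutations. Moreover,
\[
H(w)=\max_{p\in\mathcal K}\E_{x\sim p}\val_w(x),
\]
where $\mathcal K$ is the Minkowski average of the $N!$ permuted copies of the closure of $\{p_\theta\}$. The set $\mathcal K$ does not depend on $w$.

We can estimate $H(w)$ within $3\gamma$ in polynomial time, with exponentially small failure probability. To do so, repeatedly draw $\sigma$, train on $\sigma w$, sample a solution and evaluate it, and average the results. The bias is at most $2\gamma$.

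\begin{definition}
A table $A$ on $L_j$ is \emph{available at level $j$} if
\[
H(w)\ge\sum_cw_cA_P(a_c)-\gamma
\]
for every instance $w$ that involves at most $n_j$ variables and every labeling $a$ of those variables by $L_j$.
\end{definition}

By completeness, $A_0=(\alpha P)_P$ is available at level $0$. A convex combination of available tables is available.

\subsection{The Reduction}

Fix a level $j\le J$ and drop it from $L,\Omega,R,d,\iota,\delta$. Given a formula $\Phi$ and $\lambda\in\Lambda_j$, form the unique game of $\Phi$. The instance $w(\Phi,\lambda)$ has the variables
\[
(v,\tau,z,h)\in V\times L^\Omega\times\Omega^R\times[n_{j+1}].
\]
There are at most $n_j$ of them, and we identify them with elements of $[N]$. The weights are the probabilities in the following experiment.
\begin{enumerate}
\item Draw $\zeta=(P,\tau_1,\dots,\tau_k,\nu)\sim\lambda$ and strings $z_1,\dots,z_k$ for this test. Obtain $z'_s$ from $z_s$ by resampling each coordinate independently with probability $\gamma$.
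\item Let $u$ be the left endpoint of a random edge. Draw independent random neighbors $v_1,\dots,v_k$ of $u$.
\item Draw distinct indices $h_1,\dots,h_k\in[n_{j+1}]$ uniformly.
\item Output the constraint $P$ on the variables $(v_s,\tau_s,z'_s\circ\pi_{uv_s},h_s)$, $s\le k$.
\end{enumerate}
This instance is computable in time $\mathrm{poly}(m)$ and does not depend on any table. Making the $h_s$ independent changes the experiment by at most $k^2/n_{j+1}\le\gamma$ in total variation.

\begin{lemma}[Satisfiable Formulas]\label{lem:yes}
If $A$ is available at level $j$ and $\Phi$ is satisfiable, then
\[
H(w(\Phi,\lambda))\ge\E_{\zeta\sim\lambda}A[\zeta]-(2k+1)\gamma .
\]
\end{lemma}

\begin{proof}
Let $r$ satisfy a $1-\delta$ fraction of the edges. Label $(v,\tau,z,h)$ by $\tau(z_{r(v)})$. Except with probability $k(\delta+\gamma)\le2k\gamma$, the variables of the constraint receive the labels $\tau_s(z_{s,r(u)})$, $s\le k$. Column $r(u)$ has law $\nu$. Now apply availability.
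\end{proof}

\begin{lemma}[Unsatisfiable Formulas]\label{lem:no}
If $\Phi$ is unsatisfiable, there are a decoder $g$ on $L_{j+1}$ and a readout $\hat g$ such that
\begin{enumerate}
\item[(a)] $\E_{\zeta\sim\lambda}g[\zeta]\ge H(w(\Phi,\lambda))-\gamma$;
\item[(b)] $|\hat g[\zeta]-g[\zeta]|\le2\gamma$ for every test $\zeta$;
\item[(c)] the table of $g$ is available at level $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\in\mathcal K$ attain $H(w(\Phi,\lambda))$. For an assignment $x$, define maps $\Omega^R\to\Delta(\Sigma)$ by
\[
f_{v,\tau}(z)=\E_h e_{x(v,\tau,z,h)},\qquad f_{u,\tau}(z)=\E_{v\mid u}f_{v,\tau}(z\circ\pi_{uv}).
\]
Draw $x\sim p$ and, independently, $u$ as in Step 2. Set $g(\tau,\cdot)=\mathrm Tf_{u,\tau}$ and $\hat g(\tau,\cdot)=\hat f_{u,\tau}$.

(a) With independent indices $h_s$, multilinearity shows that the expected payoff of $p$ in the experiment is exactly $\E_\lambda g[\zeta]$.

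(b) Fix $x$. Call $u$ \emph{bad} if $\Inf^d_r(f_{u,\tau})>\iota$ for some $\tau$ and $r$, and label it by such an $r$. By convexity, at least an $\iota/2$ fraction of its neighbors $v$ have $\Inf^d_{\pi_{uv}^{-1}(r)}(f_{v,\tau})\ge\iota/2$. Each $v$ has at most $2d|L^\Omega|/\iota$ coordinates whose influence is at least $\iota/2$ for some type. Label $v$ by a random one of these, if there are any. The expected fraction of satisfied edges is at least
\[
\Pr[u\text{ bad}]\cdot\frac{\iota^2}{4d|L^\Omega|}.
\]
This is at most $\delta$, so $\Pr[u\text{ bad}]\le\gamma$. Lemma~\ref{lem:inv} applies to every other $u$. Averaging over $u$ and $x$ proves (b).

(c) By symmetry, consider an instance $w$ on the variables $[n_{j+1}]$, with labels $(\tau_i,z_i)$. Draw $u$. For each $i$, independently draw a neighbor $v_i$ of $u$ and a $\gamma$-resampled copy $z'_i$ of $z_i$. Draw a uniform permutation $h$ of $[n_{j+1}]$. The map
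\[
\psi(i)=(v_i,\tau_i,z_i'\circ\pi_{uv_i},h(i))
\]
is injective. Since $H$ is permutation invariant and $p\in\mathcal K$, every such map satisfies
\[
H(w)\ge\E_{x\sim p}\val_w(x\circ\psi).
\]
Average over $\psi$. On each constraint, replace the $k$ distinct indices $h(i)$ by independent ones, at a cost of at most $\gamma$. The expected payoff becomes the table of $g$ evaluated at the labels of that constraint.
\end{proof}

\subsection{Either a New Rung or an Algorithm}

\begin{lemma}\label{lem:dich}
Let $A$ be available at level $j\le J$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Some $\eta$-successor of $A$ on $L_{j+1}$ is available at level $j+1$.
\item[(ii)] There are $\lambda\in\Lambda_j$ and $b\in\gamma\mathbb Z\cap[-1,1]$ such that, for every formula $\Phi$, any $3\gamma$-accurate estimate of $H(w(\Phi,\lambda))$ is at least $b$ exactly when $\Phi$ is satisfiable.
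\end{enumerate}
\end{lemma}

\begin{proof}
Write $c(\lambda)=\E_{\zeta\sim\lambda}A[\zeta]$. Suppose first that, for some $\lambda\in\Lambda_j$, every unsatisfiable $\Phi$ has $H(w(\Phi,\lambda))<c(\lambda)-(2k+9)\gamma$. By Lemma~\ref{lem:yes}, (ii) holds for any multiple $b$ of $\gamma$ between $c(\lambda)-(2k+6)\gamma$ and $c(\lambda)-(2k+4)\gamma$.

Otherwise, Lemma~\ref{lem:no} gives for each $\lambda\in\Lambda_j$ a pair $(g,\hat g)$ that satisfies (b), (c) and
\[
\E_{\zeta\sim\lambda}\big(g[\zeta]-A[\zeta]\big)\ge-(2k+10)\gamma .
\]
For an arbitrary distribution on $\mathcal N_j$, one of these finitely many pairs achieves $-(2k+11)\gamma$. By the minimax theorem, a single mixture of the pairs has $g[\zeta]\ge A[\zeta]-(2k+11)\gamma$ for all $\zeta\in\mathcal N_j$.

Moving $\nu$ by $\gamma/R$ changes each of $g[\zeta]$ and $A[\zeta]$ by at most $\gamma$. So $g[\zeta]\ge A[\zeta]-\eta$ for every test. Properties (b) and (c) are preserved by mixing, which gives (i).
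\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dich} repeatedly, starting from $A_0$. If (i) held at all levels $0,\dots,J$, we would have a ladder of ratio $\alpha$ and height $J$. None exists. So for every $m$, some triple $(j,\lambda,b)$ decides all formulas of size at most $m$, in randomized polynomial time and with exponentially small error.

The triple may depend on $m$, but it lies in a fixed finite set. Given a formula of size $m$, try every triple. Use each one to search for a satisfying assignment by fixing variables one at a time, which does not increase the size. Accept only if a satisfying assignment is found and verified. This puts 3-SAT in $\mathrm{RP}$.
\end{proof}

\section{Applications to Combinatorial Problems}\label{app:apps}

\subsection{Maximum Cut}

Rounding curves form a convex set. This set is compact in the topology of pointwise convergence, because each cut polytope is closed. If $\varphi$ is a rounding curve and $0\le t\le1$, then so is $\rho\mapsto\varphi(t\rho)$, as one sees from the matrix $tC+(1-t)I$.

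\begin{lemma}[Regularity]\label{lem:reg}
Every rounding curve satisfies $1-2\varphi(\rho)=\sum_{i\ge0}a_i\rho^i$ on $(-1,1)$, with $a_i\ge0$ and $\sum_ia_i\le1$. Consequently, on compact subsets of $(-1,1)$, derivatives of each order are bounded uniformly over all rounding curves, and pointwise convergence implies uniform convergence of all derivatives.
\end{lemma}

\begin{proof}
The Schoenberg--Rudin theorem \cite{Rudin} concerns functions on $(-1,1)$ that preserve positive semidefiniteness when applied entrywise to matrices of every size. It states that these are the power series with nonnegative coefficients.

Let $B$ be positive semidefinite with entries in $(-1,1)$. Replace each index by $m$ copies and raise the diagonal to $1$. This gives a correlation matrix, and hence a random sign vector. Average the signs over the copies of each index. As $m\to\infty$, the second-moment matrix of these averages tends to $(1-2\varphi(B_{ij}))_{ij}$, which is therefore positive semidefinite. So the theorem applies. Finally, $1-2\varphi\le1$ gives $\sum_ia_i\le1$.
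\end{proof}

\subsubsection{An Explicit Concave Curve}

\begin{lemma}\label{lem:explicit}
With $\kappa$ as in \eqref{eq:kappa}, the function $\varphi_\kappa=\frac1\pi\arccos\kappa$ is a rounding curve. It satisfies $\varphi_\kappa''<0$ on $(-1,1)$, and $\varphi_\kappa(-1)=\frac1\pi\arccos(-\frac{11}{15})>0.762$.
\end{lemma}

\begin{proof}
By the Schur product theorem, applying $\kappa$ entrywise preserves correlation matrices. Hyperplane rounding then gives the curve $\varphi_\kappa$. The inequality $\varphi_\kappa''<0$ is equivalent to
\[
\kappa''(1-\kappa^2)+\kappa\,\kappa'^2>0,
\]
which is clear for $0\le\rho<1$. For $\rho=-r$ with $0<r\le1$, put
\[
a=\frac{13}{15},\qquad u=-\kappa=\frac{r(13-r-r^3)}{15}\le ar,\qquad y=\frac{2r+4r^3}{13}.
\]
Then $\kappa'=a(1-y)$. The AM--GM inequality gives $y\ge0.435r^2$ and $\kappa''=(2+12r^2)/15\ge0.653r$.

We claim that $u^2\le y(2-y)$. If $r\le0.7$, then $y\le0.214$, so $y(2-y)\ge0.77r^2\ge a^2r^2$. If $r\ge0.7$, then $u\le0.8r$ and $y\le6/13$, so $y(2-y)\ge0.66r^2\ge u^2$.

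The claim says that $(1-y)^2\le1-u^2$. Since $a^3<0.651$,
\[
u\,\kappa'^2\le a^3r(1-u^2)<\kappa''(1-u^2).\qedhere
\]
\end{proof}

\subsubsection{From Concave Curves to Generators}

\begin{lemma}\label{lem:net}
For every $\eps>0$ there are $t\in(0,1)$, a dimension $d$, and a finitely supported random map $g:\R^d\to\{\pm1\}$ with the following properties. The value $g(Z)$ depends only on which vector in a fixed finite set has the largest inner product with $Z$. For standard Gaussian vectors $Z,Z'$ with correlation $t\rho$, the function $\psi(\rho)=\Pr[g(Z)\ne g(Z')]$ is smooth and concave on $[-1,1]$, and $\psi(-1)\ge\acut-\eps$.
\end{lemma}

\begin{proof}
Mix a nearly optimal concave curve with a small multiple of $\varphi_\kappa$. This gives a concave rounding curve $\varphi$ with $\varphi''<0$ on $(-1,1)$ and $\varphi(-1)>\acut-\eps$. Concavity gives $\varphi(-t)\ge\frac{1+t}2\varphi(-1)$. So we can fix a rational $t<1$ with $\varphi(-t)>\acut-\eps$.

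Take a finite $1/d$-net of rational points on the unit sphere of $\R^d$, and the random cut of this net that $\varphi$ provides. Let $g(Z)$ be the side of the net point closest to $Z/|Z|$. Let $\varphi_d(\rho)$ be the probability that $g$ separates two $\rho$-correlated Gaussian vectors. This is a rounding curve.

For $|\rho|<1$, the inner product of the two chosen net points tends to $\rho$ in probability as $d\to\infty$. In particular, they are distinct with probability tending to one. Hence $\varphi_d\to\varphi$ on $(-1,1)$. By Lemma~\ref{lem:reg}, for large $d$ we have $\varphi_d''<0$ on $[-t,t]$ and $\varphi_d(-t)>\acut-\eps$. These strict inequalities survive making the probabilities of the cut rational. Put $\psi(\rho)=\varphi_d(t\rho)$.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:cut}]
Given a correlation matrix $C$, put $K=tC+(1-t)I$ and draw $Z^1,\dots,Z^d$ independently from $\mathcal N(0,K)$. Draw $g$ and output $x_i=g(Z^1_i,\dots,Z^d_i)$. This network consists of a Gaussian layer and a shared winner-take-all layer with random output signs. Its landscape
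\[
F_w(C)=\sum_{i<j}w_{ij}\,\psi(C_{ij})
\]
is smooth and concave. At $C=xx^\top$, for an optimal cut $x$, it is at least $\psi(-1)\,\opt(w)$.

The policy-gradient estimator for the coordinate $C_{ij}$, $i<j$, is
\[
\val_w(x)\cdot t\sum_{r=1}^d\big(K^{-1}Z^r(Z^r)^\top K^{-1}-K^{-1}\big)_{ij}.
\]
It is unbiased. Since $K\succeq(1-t)I$, its second moment is at most $2d/(1-t)^2$. The whole gradient estimate thus has second moment $O_\eps(n^2)$, and the domain has diameter $O(n)$. So $O_\eps(n^4/\xi^2)$ steps give expected error $\xi$.
\end{proof}

\subsubsection{The Upper Bound on $\acut$}

\begin{proposition}
$\acut<0.799$.
\end{proposition}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:net} and put $y=\psi(-1)$. For each realization of $g$, define $u(z)=\E_Yg(\sqrt t\,z+\sqrt{1-t}\,Y)\in[-1,1]$, where $Y$ is standard Gaussian. Then $1-2\psi(\rho)=\E u(Z)u(Z')$ for $\rho$-correlated $Z,Z'$. This function of $\rho$ is convex. At $0$ it is nonnegative and has slope $a_1=\E_g|\E_Z[Zu(Z)]|^2$. Evaluating its tangent at $-1$ gives
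\[
2y-1\le a_1 .
\]

Let $o$ be the odd part of $u$, and put $m=\E_Z|o(Z)|$. The even part has absolute value at most $1-|o|$, so $u(z)u(-z)\le1-2|o(z)|$. Taking expectations gives $\E_gm\le y$.

Choose $b\in[0,\infty]$ with $\Pr[|Z_1|>b]=m$. Since $|o|\le1$, rotation invariance and rearrangement give
\[
|\E_Z[Zu(Z)]|^2=|\E_Z[Zo(Z)]|^2\le\big(\E|Z_1|\mathbf 1\{|Z_1|>b\}\big)^2=\tfrac2\pi e^{-b^2}.
\]
Let $\phi$ be the standard normal density and put $\lambda=\phi(1/4)<0.387$. The function $\frac2\pi e^{-b^2}-\lambda\Pr[|Z_1|>b]$ has derivative $2\phi(b)(\lambda-4b\phi(b))$. It therefore increases up to $b=1/4$, then decreases, and finally increases to its limit $0$. Its value at $1/4$ is $0.2877\ldots<0.288$.

Averaging over $g$ gives $a_1\le0.288+0.387y$. Hence $y\le1.288/1.613<0.7986$. Let $\eps\to0$.
\end{proof}

\subsubsection{From Ladders to Concave Curves}

Part 2 of Theorem~\ref{thm:cut} follows from Theorem~\ref{thm:main} and the next proposition.

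\begin{proposition}\label{prop:concavify}
For Max-Cut, $\alpha^\star\le\acut$.
\end{proposition}

\begin{proof}
Suppose that $\alpha$ admits ladders of every height. For $\sigma\in(0,1)$, define an averaging operator on scalar or vector functions of $\rho\in[-1,1]$ by
\[
(\mathrm Wf)(\rho)=\frac{1+\rho}2f\big((1-\sigma)\rho+\sigma\big)+\frac{1-\rho}2f\big((1-\sigma)\rho-\sigma\big).
\]
Its random step has mean zero and variance $\sigma^2(1-\rho^2)$. In particular, $\mathrm W$ fixes affine functions.

\emph{Kernels.} A \emph{kernel} on $L$ assigns to each $\rho$ a symmetric distribution $\nu(\rho)$ on $L^2$, with a marginal $\mu$ independent of $\rho$. We require that, for every correlation matrix $C$, the pair distributions $X_{ij}=\nu(C_{ij})$ form a pseudo-distribution. The basic example is $\nu_0(\rho)(s,s')=(1+\rho ss')/4$ on $\{\pm1\}$. The lift of Lemma~\ref{lem:round} turns a kernel $\nu$ into a kernel $\nu^\uparrow$, since it applies the same channel to every variable.

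If $\nu$ is a kernel, then so is $\mathrm W\nu$. To see this, let $C$ be the Gram matrix of unit vectors $v_i$. Apply $\nu$ to the $2n$ unit vectors $(\sqrt{1-\sigma}\,v_i,\sqrt\sigma\,s)$, $s=\pm1$, and let $y_{i,s,a}$ be Gram vectors for the resulting moment matrix. Let $x_{i,s}$ be Gram vectors for the moment matrix of $\nu_0$ at $C$. Consider the vectors
\[
y'_{i,a}=\sum_{s=\pm1}x_{i,s}\otimes y_{i,s,a}.
\]
For $i\ne j$ we have $\langle y'_{i,a},y'_{j,b}\rangle=(\mathrm W\nu)(C_{ij})(a,b)$. The vectors $x_{i,1}$ and $x_{i,-1}$ are orthogonal with squared norm $1/2$, so $\langle y'_{i,a},y'_{i,b}\rangle=\mu(a)\mathbf 1\{a=b\}$. Thus the required moment matrix is positive semidefinite.

\emph{Climbing the ladder.} Take a ladder of height $J$ and put $\eta=J^{-2}$. Define kernels on the sets $L_j$ by $\nu_{j+1}=\mathrm W(\nu_j^\uparrow)$. For $j\le J$, let $\varphi_j(\rho)$ be the probability that $\Round$ separates a pair with distribution $\nu_j(\rho)$. Each $\varphi_j$ is a rounding curve. Lemma~\ref{lem:round} gives
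\[
\varphi_j(\rho)\ge\E_{\nu_j(\rho)}A_j-4\eta,\qquad
\E_{\nu_{j+1}(\rho)}A_{j+1}\ge(\mathrm W\varphi_j)(\rho)-\eta .
\]
Therefore $\varphi_0(\rho)\ge\alpha(1-\rho)/2-4\eta$, and $\varphi_{j+1}\ge\mathrm W\varphi_j-5\eta$ for $j<J$. By induction and telescoping, the average $\bar\varphi=\frac1J\sum_{j<J}\varphi_j$ satisfies
\[
\bar\varphi(\rho)\ge\alpha\frac{1-\rho}2-\frac5J,\qquad\mathrm W\bar\varphi\le\bar\varphi+\frac6J .
\]

\emph{Taking limits.} A cluster point as $J\to\infty$ is a rounding curve $\varphi^\sigma$ with $\varphi^\sigma(\rho)\ge\alpha(1-\rho)/2$ and $\mathrm W\varphi^\sigma\le\varphi^\sigma$. For fixed $|\rho|<1$, Taylor's theorem and the uniform bounds of Lemma~\ref{lem:reg} give
\[
0\ge(\mathrm W\varphi^\sigma-\varphi^\sigma)(\rho)=\tfrac12\sigma^2(1-\rho^2)(\varphi^\sigma)''(\rho)+O_\rho(\sigma^3).
\]
A cluster point $\varphi$ as $\sigma\to0$ therefore has $\varphi''\le0$ on $(-1,1)$, and still satisfies $\varphi(\rho)\ge\alpha(1-\rho)/2$. For each $t<1$, the rounding curve $\rho\mapsto\varphi(t\rho)$ is concave on $[-1,1]$. Its value at $-1$ is at least $\alpha(1+t)/2$. Hence $\acut\ge\alpha$.
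\end{proof}

\subsection{Predicates with Literals}

\begin{proof}[Proof of Theorem~\ref{thm:lit}]
Decoders and readouts that always output the uniform distribution give ladders of ratio $\E P$. For the converse, take ladders of ratio $\alpha$ with $\eta=J^{-2}\to0$. We identify a distribution on $\{\pm1\}$ with its mean.

Consider the channel that sends $a\in\{\pm1\}$ to $(\tau_a,z)\in L_1$, where $\tau_a$ is the constant type $a$ and $z$ is uniform. For each realization of the first decoder $g_1$, write $\E_zg_1(\tau_a,z)=m+sa$. Thus $m$ and $s$ are random, with $|m|+|s|\le1$. Put
\[
Q_b(a)=\E_{m,s}P_b(m+sa_1,\dots,m+sa_k).
\]
Tests with constant types and a product distribution $\nu$ give
\begin{equation}\label{eq:first}
Q_b(a)\ge\alpha P_b(a)-\eta .
\end{equation}

Pass any $X\in\calX_n(\{\pm1\})$ through this channel, and round it using the successor $A_2$ of $A_1$. By Lemma~\ref{lem:round}, on every $k$-tuple of variables and for every $b$, the output $x$ satisfies
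\[
D_b:=\E P_b(x)-\E_XQ_b(a)\ge-(k+2)\eta .
\]
Both terms average to $\E P$ over uniform $b$. So $D_b$ has mean zero, and $\E_b|D_b|\le2(k+2)\eta$.

By hypothesis, $P$ has a nonzero Fourier coefficient on a nonempty set $S$ of even size. Taking the Fourier coefficient of $b\mapsto D_b$ on $S$ gives, uniformly in $n$ and $X$,
\begin{equation}\label{eq:exact}
\E\prod_{i\in S}x_i=\E_X\E_{m,s}\prod_{i\in S}(m+sa_i)+O(\eta).
\end{equation}
We deduce that $\E s^2\to0$.

\emph{Case $|S|\ge4$.} Take $n=k$. Let $X$ be uniform on the strings with $\prod_{i\in S}a_i=1$, or on those with $\prod_{i\in S}a_i=-1$. These two choices have the same pair marginals, so the left side of \eqref{eq:exact} is the same for both. The right sides are $\E m^{|S|}\pm\E s^{|S|}+O(\eta)$. Hence $\E s^{|S|}=O(\eta)$, and $|S|$ is even.

\emph{Case $|S|=2$.} For a correlation matrix $C$, the distributions
\[
X_U(a)=2^{-|U|}\Big(1+k^{-2}\sum_{i<j,\ i,j\in U}C_{ij}a_ia_j\Big),\qquad|U|\le k,
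\]
form a pseudo-distribution. Any two variables can occupy the positions $S$ of a constraint. So \eqref{eq:exact} gives $\E x_ix_j=\E m^2+k^{-2}C_{ij}\E s^2+O(\eta)$ for all $i\ne j$. Apply this to $DCD$, for a uniformly random diagonal sign matrix $D$, and output $x'=Dx$. Then
\[
\E x'_ix'_j=k^{-2}C_{ij}\E s^2+O(\eta).
\]
The Grothendieck constants of complete graphs are unbounded \cite{AMMN}. That is, for every $K$ there are $n\ge k$, a correlation matrix $C$ and reals $M_{ij}$ such that $\sum_{i<j}M_{ij}C_{ij}\ge K$, while $\sum_{i<j}M_{ij}x_ix_j\le1$ for all sign vectors. Hence $Kk^{-2}\E s^2\le1+O_K(\eta)$. Let $\eta\to0$ and then $K\to\infty$.

In both cases $Q_b(a)=\E P_b(m,\dots,m)+o(1)$. For each $b$, choose $a$ with $P_b(a)=1$. Then \eqref{eq:first} gives $\alpha\le\E P_b(m,\dots,m)+o(1)$. Averaging over $b$ gives $\alpha\le\E P$.
\end{proof}

\subsection{Truthful Mechanisms}

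\begin{proof}[Proof of Theorem~\ref{thm:mech}]
Consider a truthful-in-expectation mechanism for one agent with ratio $\alpha\le1$. Let $y(v)$ be its output distribution on the report $v$, and let $\langle v,y\rangle$ denote expected value. Adding the two incentive constraints for $v$ and $v'$ cancels the payments and gives
\[
\langle v-v',\,y(v)-y(v')\rangle\ge0 .
\]
Fix an integer $K$. For instances $w$ and $w'$, take $v=K^{j+1}w$ and $v'=K^jw'$. Then
\[
\langle w,y(K^{j+1}w)\rangle\ge\langle w,y(K^jw')\rangle-1/K .
\]
Define a generator whose parameter is an instance, by $p_{w'}=\frac1K\sum_{j=1}^Ky(K^jw')$. Averaging the last inequality over $j$ gives $F_w(w)\ge F_w(w')-2/K$. So returning $\hat\theta=w$ optimizes the landscape within $2/K$. The generator is compressed and samplable, and $F_w(w)\ge\alpha\,\opt(w)$. It is therefore $(\alpha,2/K)$-good for every $K$. Theorem~\ref{thm:main} gives $\alpha\le\alpha^\star(\Gamma)$, and Proposition~\ref{prop:concavify} gives the statement for cuts.

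For the converse, train the generator of Theorem~\ref{thm:main} on the normalized sum of the reports, and sample from it. Use Groves payments, which pay each agent the others' reported value for the outcome. When the others are truthful, an agent's expected utility is $W\E F_w(\hat\theta)$, where $w$ is the normalized true profile. Honest reporting gives at least $W(\sup F_w-\eps)$, and no report gives more than $W\sup F_w$. The welfare bound follows from completeness, after halving $\eps$.
\end{proof}

\end{document}
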